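\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\KL}[2]{D\left( #1 \| #2 \right)}
\newcommand{\infnorm}[1]{\left\lVert#1\right\rVert_\infty}
\newcommand{\wmax}{w_{\max}}
\newcommand{\wmin}{w_{\min}}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{A Short Proof of Multi-group Attribution from Multicalibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gopalan, Narodytska, Reingold, Sharan and Wieder \cite{GNRSW22} proved that importance weights built from a multicalibrated partition satisfy multi-group attribution: on every sub-population in a given family, they are accurate and obey an approximate Pythagorean theorem for the KL divergence. Their proof rests on a lemma saying that two conditional distributions on the partition are statistically close. We give a proof of a few lines that needs no such lemma. Once the log-weights are centered, the Pythagorean error is exactly a linear combination of the multicalibration errors, and the theorem can be read off from the coefficients. The proof uses the same hypothesis and loses nothing in the bound. The formula also shows that the constant in the original theorem is optimal.
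\end{abstract}

\section{Introduction}
\label{sec:intro}

When two distributions differ, one usually wants to know where they differ. A transit agency comparing last year's trips ($P$) with this year's ($R$) might fit a model $Q$ for $R$ by reweighting $P$, and report the Kullback-Leibler (KL) divergence $\KL{Q}{P}$ as the size of the change. It would then like to ask the same model about students, night workers and many other overlapping groups. The work of \cite{GNRSW22} defined a guarantee that makes these answers meaningful, and derived it from multicalibration \cite{HKRR18,GRSW22}. This note simplifies that derivation.

\subsection{Multi-group attribution}

For a sub-population $C$, write $P|_C$ for $P$ conditioned on $C$, and define the \emph{Pythagorean error}
\begin{equation}
\label{eq:error}
\Delta_C = \KL{R|_C}{P|_C} - \KL{R|_C}{Q|_C} - \KL{Q|_C}{P|_C}.
\end{equation}
Multi-group attribution asks that $Q(C) \approx R(C)$ and $\Delta_C \approx 0$ for all $C$ in a family $\mC$. Since divergences are non-negative, $\Delta_C = 0$ has two useful consequences. The model does not overstate the divergence within $C$, and it describes $R|_C$ at least as well as $P|_C$ does.

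The main theorem of \cite{GNRSW22} starts from an $\alpha$-approximately multicalibrated partition $\{S_1,\ldots,S_m\}$, and obtains $Q$ by giving the points of $S_i$ the weight $w(x) = R(S_i)/P(S_i)$. It states that for all $C \in \mC$,
\begin{equation}
\label{eq:goal}
|R(C) - Q(C)| \le \alpha \qquad \text{and} \qquad R(C)\,|\Delta_C| \le 2\alpha \log \infnorm{w},
\end{equation}
where $\infnorm{w} = \sup_x \max(w(x), 1/w(x))$.

\subsection{Another view of the Pythagorean error}

As observed in \cite{GNRSW22}, $\Delta_C$ is the difference between the means of $\log w$ under $R|_C$ and under $Q|_C$. Multicalibration controls the unnormalized masses $R(C \cap S_i)$ and $Q(C \cap S_i)$. The obstacle is that the two means divide these masses by different numbers, namely $R(C)$ and $Q(C)$.

Most of the original proof is spent on this mismatch. It first proves the left inequality in \eqref{eq:goal} (Lemma A.2 there), and uses it to bound $|1/Q(C) - 1/R(C)|$. It then splits the discrepancy on each $S_i$ into a calibration term and a normalization term, and sums the two kinds of terms separately. This gives its key lemma (Lemma 4.2 there):\footnote{The lemma is printed with the absolute value outside the sum. We quote the form that is proved and used.}
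\begin{equation}
\label{eq:stat}
\sum_{i} \bigl| R|_C(S_i) - Q|_C(S_i) \bigr| \le \frac{2\alpha}{R(C)}.
\end{equation}
Finally, H\"older's inequality turns \eqref{eq:stat} into the bound on $\Delta_C$ (Lemma 4.3 there).

We remove the mismatch instead of estimating it. Subtracting a constant from $\log w$ does not change a difference of means, so we may arrange for the mean under $Q|_C$ to be zero. A sum that equals zero can be divided by $R(C)$ just as well as by $Q(C)$. The two means now have the same denominator, and multicalibration applies to them directly. This centering device is standard in the analysis of self-normalized importance sampling; see \cite[Section 2.3.1]{APSS17}.

\section{Overview of our results}
\label{sec:overview}

\subsection{A direct proof of attribution}

In Section \ref{sec:mcab} we prove \eqref{eq:goal} from the definitions, with no auxiliary lemmas. The argument is one identity, Equation \eqref{eq:identity}, followed by the triangle inequality. The estimate on reciprocals, the splitting into two error terms and the bound \eqref{eq:stat} all disappear. The right inequality in \eqref{eq:goal} also no longer relies on the left one.

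\subsection{Consequences of the identity}

An exact formula for $\Delta_C$ gives some further information, none of which is needed for the main proof.
\begin{enumerate}
\item For arbitrary bounded weights, two linear tests per sub-population suffice for attribution, with the same bound (Proposition \ref{prop:two}).
\item The constant $2$ in \eqref{eq:goal} cannot be lowered (Theorem \ref{thm:tight}).
\item The identity can certify exact attribution when the two distributions compared in \eqref{eq:stat} are almost disjoint (Theorem \ref{thm:far}). Thus it does not use their closeness even implicitly.
\end{enumerate}
Section \ref{sec:related} places the argument among earlier ones.

\section{Notation and Definitions}
\label{sec:defs}

\paragraph{Notation.} The setting and definitions are those of \cite{GNRSW22}. The distributions $P$ and $R$ live on a discrete domain $\X$, with $P(x) > 0$ wherever $R(x) > 0$, and $\mC$ is any family of subsets of $\X$. The KL divergence is $\KL{R}{P} = \E_R[\log(R(x)/P(x))]$. We write $Q = w \cdot P$ when $Q(x) = w(x)P(x)$.

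\paragraph{Multi-group attribution.} Recall the error $\Delta_C$ from Equation \eqref{eq:error}.\footnote{For the weights considered here, $\log w$ is bounded on the support of $R$. Hence $R(C) > 0$ implies $P(C), Q(C) > 0$, and the first two divergences in \eqref{eq:error} are both finite or both infinite. In the latter case, which needs an infinite domain, their difference is read as the finite quantity $\E_{R|_C}[\log(Q|_C/P|_C)]$.}

\begin{definition}
A distribution $Q$ has \emph{$(\alpha,\beta)$ multi-group attribution} for $(P,R,\mC)$ when each $C \in \mC$ satisfies $|R(C) - Q(C)| \le \alpha$ (multiaccuracy) and, if $R(C) > 0$, also $|\Delta_C| \le \beta/R(C)$ (the approximate Pythagorean property).
\end{definition}

\paragraph{Partitions and multicalibration.} Let $\mS = \{S_1,\ldots,S_m\}$ be a partition of $\X$ into cells.

\begin{definition}
The \emph{$(R,\mS)$-reweighting} of $P$ is $Q = w \cdot P$, where $w$ takes the value $w_i = R(S_i)/P(S_i)$ throughout $S_i$.
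\end{definition}

A cell with $R(S_i) = 0$ has no mass under $Q$ either, so from now on $i$ ranges over the cells with $R(S_i) > 0$. Their weights are positive and finite. We call the largest $\wmax$ and the smallest $\wmin$.

\begin{definition}
The partition $\mS$ is \emph{$\alpha$-approximately multicalibrated} for $(P,R,\mC)$ when each $C \in \mC$ satisfies
\begin{equation}
\label{eq:mcab}
\sum_i R(S_i)\, \bigl| R|_{S_i}(C) - P|_{S_i}(C) \bigr| \le \alpha.
\end{equation}
\end{definition}

\section{Attribution from multicalibration}
\label{sec:mcab}

We now prove Theorem 4.1 of \cite{GNRSW22}, in the slightly sharper form that the argument produces.

\begin{theorem}
\label{thm:main}
Let $\mS$ be $\alpha$-approximately multicalibrated for $(P,R,\mC)$, and let $Q = w \cdot P$ be the $(R,\mS)$-reweighting of $P$. Then $Q$ has $(\alpha,\beta)$ multi-group attribution for $(P,R,\mC)$ with
\[ \beta = \alpha \log(\wmax/\wmin) \le 2\alpha \log\infnorm{w}. \]
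\end{theorem}

\begin{proof}
Fix $C \in \mC$, and put $r_i = R(C \cap S_i)$ and $q_i = Q(C \cap S_i) = R(S_i)P|_{S_i}(C)$. In this notation, Equation \eqref{eq:mcab} reads $\sum_i |r_i - q_i| \le \alpha$. In particular, $|R(C) - Q(C)| \le \alpha$.

Suppose $R(C) > 0$, and let $\mu = \E_{Q|_C}[\log w]$. On $C$, the function $\log(Q|_C/P|_C)$ is $\log w$ plus a constant, so
\[
\Delta_C = \E_{R|_C}\left[\log\frac{Q|_C}{P|_C}\right] - \E_{Q|_C}\left[\log\frac{Q|_C}{P|_C}\right] = \E_{R|_C}[\log w - \mu].
\]
Our choice of $\mu$ makes $\sum_i q_i(\log w_i - \mu) = 0$. Therefore
\begin{equation}
\label{eq:identity}
R(C)\,\Delta_C = \sum_i r_i\,(\log w_i - \mu) = \sum_i (r_i - q_i)(\log w_i - \mu).
\end{equation}
Each $\log w_i$ lies in $[\log\wmin, \log\wmax]$, and so does their weighted average $\mu$. Hence $R(C)\,|\Delta_C| \le \alpha\log(\wmax/\wmin)$.
\end{proof}

\subsection{Attribution from two tests}

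Multicalibration played no part in deriving Equation \eqref{eq:identity}, and the partition served only to group terms. The identity therefore applies to general weights.

\begin{proposition}
\label{prop:two}
Let $Q = w \cdot P$ be any distribution with $L = \log\infnorm{w} < \infty$. Suppose that every $C \in \mC$ satisfies
\[
|R(C) - Q(C)| \le \alpha \qquad \text{and} \qquad \Bigl|\sum_{x \in C} (R(x) - Q(x))\log w(x)\Bigr| \le \alpha L.
\]
Then $Q$ has $(\alpha, 2\alpha L)$ multi-group attribution for $(P,R,\mC)$.
\end{proposition}

\begin{proof}
Let $R(C) > 0$. Summing over points in place of cells, the derivation of \eqref{eq:identity} gives
\[
R(C)\,\Delta_C = \sum_{x \in C} (R(x) - Q(x))\log w(x) - \mu\,(R(C) - Q(C)).
\]
Since $|\mu| \le L$, both terms on the right are at most $\alpha L$ in absolute value.
\end{proof}

\section{Two examples}
\label{sec:examples}

Both examples come from the following construction. Take $\X = \{1,\ldots,m\} \times \{0,1\}$ with cells $S_i = \{(i,0),(i,1)\}$. Let $C$ be the set of points with second coordinate $1$, and let $\mC = \{C, \X \setminus C\}$. Choose positive cell probabilities $R(S_i)$ and $P(S_i)$, which determine the weights $w_i$. Then choose numbers $r_i, q_i \in (0, R(S_i))$ and set
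\[ R(i,1) = r_i, \qquad P(i,1) = q_i/w_i, \]
placing the remaining mass of each cell on $(i,0)$. Both distributions have full support, and the reweighting $Q$ satisfies $Q(C \cap S_i) = q_i$. Because $Q(S_i) = R(S_i)$, replacing $C$ by its complement negates every difference $r_i - q_i$.

The first example shows that the constant in Theorem \ref{thm:main} is optimal.

\begin{theorem}
\label{thm:tight}
Let $t > 1$, $0 < \alpha < t/(t+1)$ and $\beta < 2\alpha\log t$. There is an instance on four points with an $\alpha$-approximately multicalibrated partition whose reweighting has $\infnorm{w} = t$ and does not have $(\alpha,\beta)$ multi-group attribution.
\end{theorem}

\begin{proof}
Use two cells, with probabilities $(t,1)/(t+1)$ under $R$ and $(1,t)/(t+1)$ under $P$, so that $w = (t,1/t)$. For sufficiently small $\epsilon > 0$ we may take $q = (\epsilon^2,\epsilon)$ and $r = (\epsilon^2 + \alpha,\epsilon)$. Then $\sum_i |r_i - q_i| = \alpha$, so the partition is $\alpha$-approximately multicalibrated. Here $\mu = \frac{\epsilon - 1}{\epsilon + 1}\log t$, and Equation \eqref{eq:identity} gives
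\[ R(C)\,\Delta_C = \alpha(\log t - \mu) = \frac{2\alpha\log t}{1+\epsilon}. \]
This exceeds $\beta$ once $\epsilon$ is small enough.
\end{proof}

The second example separates attribution from the statistical closeness in \eqref{eq:stat}.

\begin{theorem}
\label{thm:far}
For every $\epsilon \in (0,1/2)$, there is an instance on six points whose reweighting has $(0,0)$ multi-group attribution, although $R|_C(S_2) = 1 - \epsilon$ and $Q|_C(S_2) = \epsilon$ for a set $C \in \mC$ with $R(C) = 1/4$.
\end{theorem}

\begin{proof}
Use three cells, with probabilities $(\frac12,\frac14,\frac14)$ under $R$ and $(\frac14,\frac14,\frac12)$ under $P$, so that $w = (2,1,\frac12)$. Take
\[ r = \tfrac18(\epsilon,\ 2 - 2\epsilon,\ \epsilon), \qquad q = \tfrac18(1 - \epsilon,\ 2\epsilon,\ 1 - \epsilon). \]
Both vectors sum to $1/4$, which gives the stated probabilities. The difference $r - q$ is a multiple of $(-1,2,-1)$, so it is orthogonal to $(1,1,1)$ and to $\log w = (\log 2, 0, -\log 2)$. Hence Proposition \ref{prop:two} applies with $\alpha = 0$.
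\end{proof}

This does not contradict \eqref{eq:stat}, since the partition has multicalibration error $1/2 - \epsilon$. The errors on individual cells are large, but they cancel in Equation \eqref{eq:identity}.

\section{Related work and discussion}
\label{sec:related}

The notion of attribution and the bound \eqref{eq:goal} are due to \cite{GNRSW22}, whose proof is the only earlier one we know of. The first display in our proof of Theorem \ref{thm:main} is shared with theirs (see their Lemmas 1.4 and 4.3), and is the classical computation behind Pythagorean theorems for the KL divergence \cite{Csi75}. The proofs differ from that point on. The form $\alpha\log(\wmax/\wmin)$ of the bound is a minor gain, as it could also be obtained from \eqref{eq:stat} by shifting $\log w$ to the middle of its range.

Centering a function in order to write the error of a ratio as a single sum is an old idea, which \cite{APSS17} use to derive the central limit theorem for self-normalized importance sampling. Our contribution is to apply it with conditioning on $C$ as the normalization, where it makes the key lemma of \cite{GNRSW22} unnecessary.

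Multicalibration originates in \cite{HKRR18}. Multicalibrated partitions, and an algorithm for finding them, come from \cite{GRSW22}. Proposition \ref{prop:two} is an approximate version of Lemma 1.4 of \cite{GNRSW22}. Its two tests are analogous to degree-$2$ multicalibration \cite{GKSZ22}, with $\log w$ in the role of the prediction. In supervised learning, \cite{GHKRW23} show that a form of indistinguishability is equivalent to an approximate Pythagorean theorem for a Bregman divergence. In these last two works the true and modeled distributions have the same marginal on the features, so the mismatch between $R(C)$ and $Q(C)$ does not arise.

\end{document}
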